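\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\EL}{\mathcal{EL}}
\newcommand{\At}{\mathit{At}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\hgt}{\mathrm{ht}}
\newcommand{\dpt}{\mathrm{dp}}
\newcommand{\sub}{\sqsubseteq}
\newcommand{\nsub}{\not\sqsubseteq}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title{Computing the Unification Type of a Problem\\ in the Description Logic $\EL$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unification in the Description Logic $\EL$ is NP-complete and of type zero: some
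unification problems have no minimal complete set of unifiers. We ask which
problems these are. The main result of this paper is that the type of a given
$\EL$-unification problem (unitary, finitary, infinitary, or zero) is computable
in elementary time. Here problems have no TBox, and unifiers are compared, as
usual, on the variables of the problem. If a minimal complete set exists, then it
can be enumerated, and it can be computed if it is finite. The proof rests on a
normal form for maximally general unifiers, and on a characterization of the
problems of type zero. We also show that determining the type is much harder than
deciding solvability: with two role names, it is NExpTime-hard to distinguish any
one of the other three types from type unitary.
\end{abstract}

\section{Introduction}

Description logics (DLs) describe the notions of an application domain by concept
terms. In the DL $\EL$, which underlies several large biomedical ontologies, these
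terms are formed using conjunction, existential restriction, and the top concept.
Unification of concept terms was proposed by Baader and Narendran \cite{BaNa01} as
a way of finding different descriptions of the same notion. For example,
\[
\mathsf{Vehicle}\sqcap\exists\,\mathsf{part}.\mathsf{E\_motor}
\qquad\mbox{and}\qquad
\mathsf{Vehicle}\sqcap\exists\,\mathsf{part}.(\mathsf{Motor}\sqcap\mathsf{Electric})
\]
become equivalent if $\mathsf{E\_motor}$ is treated as a variable and replaced by
$\mathsf{Motor}\sqcap\mathsf{Electric}$. In general there are infinitely many
unifiers, and one would like to present only the most general ones. The
\emph{unification type} of a problem tells whether this is possible, and how many
unifiers are needed.

Baader and Morawska \cite{BaMo10} proved that solvability of $\EL$-unification
problems is NP-complete, and they exhibited a problem of type zero. This settles
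the worst case, but it does not tell us the type of the problem at hand. Problems
that look alike may in fact have different types:
\[
\begin{array}{c@{\qquad}c@{\qquad}c@{\qquad}c}
Y\sub^? X & \exists r.\top\sub^? X & \exists r.X\sub^? X & \exists r.Y\sub^? X\\
\mbox{unitary} & \mbox{finitary} & \mbox{infinitary} & \mbox{zero.}
\end{array}
\]
The last one is the problem from \cite{BaMo10}. In this paper we ask whether the
type of an $\EL$-unification problem can be computed from the problem.

Later work on the unification type of $\EL$ has also concerned the worst case. The
type stays zero if the role depth is restricted \cite{BaRo21}. It becomes
infinitary if substitutions are compared on all variables, rather than on those of
the problem \cite{BaFG26}. We are not aware of an earlier decision procedure even
for the existence of a most general $\EL$-unifier. The closest results concern
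other theories of type zero. Bova and Cabrer \cite{BoCa14} classify individual
problems for bounded distributive lattices, Kleene algebras, and De Morgan
algebras, and Cabrer \cite{Cabr16} does so for pseudocomplemented distributive
lattices. These varieties are locally finite, so that a unification problem can be
treated as a finite algebra. This is not possible for $\EL$.

We show that the type of an $\EL$-unification problem is computable in elementary
time, although finite minimal complete sets of unifiers may have non-elementary
cardinality. The proof has two parts. In the first, we single out the \emph{rigid}
atoms of a unifier. Roughly speaking, such an atom is not supplied by an atom of
the problem, and cannot be replaced by a variable. For unifiers that satisfy no
accidental constraints, a rigid atom containing a variable causes type zero, and
nothing else does. In the absence of such atoms, the problem is infinitary iff
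rigid atoms can be arbitrarily deep. In the second part, we decide these
conditions by a pumping argument. The conditions involve negated subsumptions.
Such constraints were studied in \cite{BaBM16}, but the cases solved there
(dismatching and local disunification) do not cover ours. Finite automata were
used before to describe non-local parts of unifiers in $\EL$ without the top
concept \cite{BBBM16}.

The article is organized as follows. Section~\ref{sec:prelim} fixes the notation,
and Section~\ref{sec:build} gives a method for constructing unifiers. In
Section~\ref{sec:types} we use it to characterize the four types.
Section~\ref{sec:decide} contains the decision procedure, and
Section~\ref{sec:lower} the NExpTime lower bound. In Section~\ref{sec:slmo} we
restate the results for semilattices with monotone operators.

\section{Unification in $\EL$}\label{sec:prelim}

We first recall the facts on subsumption that we need. Then we define unification
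types, and show that two simplifying assumptions do not affect them.

\subsection{Concept terms and subsumption}

\emph{Concept terms} are built from concept names and $\top$, using conjunction
$C\sqcap D$ and existential restrictions $\exists r.C$ for role names $r$. Concept
names and existential restrictions are \emph{atoms}. Every term is the conjunction
of its \emph{top-level atoms}, where the empty conjunction is $\top$. The
\emph{role depth} of a term is its maximal nesting of existential restrictions. We
use subsumption $\sub$ only through the following characterization
\cite{Kues01,BaMo10}.

\begin{lem}\label{lem:sub}
We have $C\sub D$ iff for every top-level atom $b$ of $D$ there is a top-level
atom $a$ of $C$ with $a\sub b$. For atoms, $a\sub b$ holds iff $a=b$ is a concept
name, or $a=\exists r.C'$ and $b=\exists r.D'$ with $C'\sub D'$.
\end{lem}

We write $C\equiv D$ if $C\sub D$ and $D\sub C$, and we count terms up to this
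equivalence. If $C\sub D$, then all names of $D$ occur in $C$, and the role depth
of $D$ is at most that of $C$. Over finitely many names there are only finitely
many terms of a given role depth. The \emph{components} of $C$ are the
$\sub$-minimal atoms $a$ with $C\sub a$. They are among the top-level atoms of
$C$, their conjunction is equivalent to $C$, and every atom subsuming $C$ subsumes
a component.

\subsection{Unification types}

Concept names are divided into \emph{constants} and infinitely many
\emph{variables}. Terms without variables are \emph{ground}. A \emph{unification
problem} $\Gamma$ is a finite set of equations $C\equiv^? D$ and subsumptions
$C\sub^? D$; the latter can be viewed as abbreviations of $C\sqcap D\equiv^? C$. A
\emph{unifier} is a substitution of terms for variables that makes all of them
true. Let $\Var$ be the set of variables of $\Gamma$. For unifiers $\sigma,\theta$
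we write $\sigma\preceq\theta$ if there is a substitution $\lambda$ with
$\lambda\sigma\equiv\theta$, by which we mean $\lambda(\sigma(X))\equiv\theta(X)$
for all $X\in\Var$. Then $\theta$ is an \emph{instance} of $\sigma$, and $\sigma$
is a \emph{generalization} of $\theta$. Note that generalizations are required to
be unifiers.

A set of unifiers is \emph{complete} if every unifier is an instance of one of its
elements. It is \emph{minimal complete} if, in addition, its elements are pairwise
incomparable.

\begin{defi}
A solvable problem is \emph{unitary}, \emph{finitary}, or \emph{infinitary} if it
has a minimal complete set of unifiers whose cardinality is $1$, finite and
greater than $1$, or infinite, respectively. It has \emph{type zero} if it has no
minimal complete set of unifiers.
\end{defi}

A unifier is \emph{maximally general} if it is an instance of each of its
generalizations. A minimal complete set exists iff every unifier has a maximally
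general generalization. In this case, such a set is obtained by taking one
maximally general unifier from each class of mutual instances \cite{BaSn01}.

\begin{exa}\label{exa:types}
The problem $Y\sub^? X$ has the most general unifier $\{Y\mapsto X\sqcap Y\}$. The
problem $\exists r.\top\sub^? X$ has two unifiers, both ground, and is thus
finitary. If $\exists r.C\sub C$, then $(\exists r.)^kC\sub C$ for all $k$. Hence
the unifiers of $\exists r.X\sub^? X$ are the ground substitutions
$\{X\mapsto(\exists r.)^j\top\}$, $j\geq0$, and this problem is infinitary. The
problem $\exists r.Y\sub^? X$ has type zero by \cite[Theorem~4.1]{BaMo10}.

For constants $A_1,\dots,A_4$, the problem
$(\exists r.)^k(A_1\sqcap\dots\sqcap A_4)\sub^? X$ has finitely many unifiers, all
of them ground. From $w$ pairwise incomparable atoms subsuming $C$ we obtain
$\binom{w}{\lfloor w/2\rfloor}$ such atoms subsuming $\exists r.C$. Thus the
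cardinality of the minimal complete set is not elementary in $k$. Growth of this
kind in the lattice of concept terms is studied in \cite{Krie19}.
\end{exa}

\subsection{Flat problems and their signature}

A \emph{flat atom} is a concept name or an atom $\exists r.Y$ with $Y$ a variable.
A problem is \emph{flat} if it consists of subsumptions
$E_1\sqcap\dots\sqcap E_k\sub^? E$ between flat atoms, where $k\geq 0$. Every
problem can be flattened in polynomial time, by naming subterms with new
variables, adding their defining equations, and splitting equations and right-hand
sides. Up to equivalence, each unifier has exactly one extension to the new
variables, and forming this extension commutes with instantiation. Thus flattening
preserves the type.

\begin{lem}\label{lem:sig}
Every unifier $\theta$ of $\Gamma$ has a generalization that uses only constants
and role names occurring in $\Gamma$.
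\end{lem}

\begin{proof}
Call an atom foreign if its outermost symbol is a constant or role name not
occurring in $\Gamma$. Take a new variable $Z_b$ for each foreign atom $b$
occurring in $\theta$. Replace every outermost foreign atom $a$ in $\theta$ by the
conjunction of all $Z_b$ with $a\sub b$. By Lemma~\ref{lem:sub} and induction,
this replacement preserves subsumption, and so the result is a unifier. Mapping
each $Z_b$ to $b$ gives back $\theta$.
\end{proof}

Passing to a generalization introduces no constants or role names, so the unifiers
that use other symbols can be ignored. Until the end of Section~\ref{sec:decide},
$\Gamma$ is flat and \emph{all terms use only the constants and role names of
$\Gamma$}. We denote by $\At$ the set of all atoms occurring in $\Gamma$, so that
$\Var\subseteq\At$, and we set $n:=|\At|$.

\section{Constructing unifiers}\label{sec:build}

The algorithm of \cite{BaMo10} builds a unifier by assigning non-variable atoms of
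$\Gamma$ to the variables. We extend this construction so that arbitrary further
atoms can be added. For a substitution $\theta$ and an atom $a$, let
\[
P_\theta(a):=\{E\in\At\mid\theta(E)\sub a\},\qquad
\rho_\theta:=\{(E,F)\in\At^2\mid\theta(E)\sub\theta(F)\}.
\]
We call $P_\theta(a)$ the \emph{profile} of $a$ under $\theta$.

For $\rho\subseteq\At^2$ we write $E\sub_\rho F$ if $(E,F)\in\rho$, and we set
$\Gamma_\rho:=\Gamma\cup\{E\sub^?F\mid E\sub_\rho F\}$. A set $P\subseteq\At$ is
\emph{$\rho$-closed} if, for every $E_1\sqcap\dots\sqcap E_k\sub^?E$ in
$\Gamma_\rho$ with $E\in P$, some $E_i$ belongs to $P$. It is \emph{$\rho$-free}
if it is $\rho$-closed and contains only variables. By Lemma~\ref{lem:sub},
$\theta$ solves $\Gamma_\rho$ iff all profiles under $\theta$ are $\rho$-closed.
In particular, under a unifier $\theta$ the profile of a variable is
$\rho_\theta$-free.

\begin{defi}
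A \emph{pattern} is a preorder $\rho$ on $\At$ with the following properties.
\begin{enumerate}[(P1)]
\item If $D\sub_\rho D'$ for non-variable atoms $D,D'$, then $D=D'$ is a constant,
or $D=\exists r.Y$ and $D'=\exists r.Y'$ with $Y\sub_\rho Y'$.
\item For every non-variable atom $D\in\At$, the set $\{E\mid E\sub_\rho D\}$ is
$\rho$-closed.
\item The \emph{dependency relation}
$\{(X,Y)\in\Var^2\mid X\sub_\rho\exists r.Y\mbox{ for some }r\}$ is acyclic.
\end{enumerate}
We write $S^\rho_X$ for the set of non-variable atoms $D$ with $X\sub_\rho D$.
\end{defi}

If $\theta$ is a unifier, then $\rho_\theta$ is a pattern. Indeed, (P1) follows
from Lemma~\ref{lem:sub}, the set in (P2) is the profile of $\theta(D)$, and role
depth decreases along the dependency relation.

\begin{defi}
Let $\rho$ be a pattern. A \emph{$\rho$-family} is a finite set $L$ of pairs
$(a,P)$, where $a$ is an atom and $P$ is $\rho$-closed, such that
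\begin{itemize}
\item if $P$ contains a constant $A$, then $a=A$;
\item if $P$ contains $\exists r.Y$, then $a=\exists r.(c_1\sqcap\dots\sqcap c_k)$,
and for each $i$ there is a pair $(c_i,P')\in L$ with $Y\in P'$.
\end{itemize}
The substitution $\sigma=\sigma_{\rho,L}$ is defined, by induction along the
dependency relation, by
\[
\sigma(X):=\bigsqcap_{(a,P)\in L,\ X\in P}a\ \ \sqcap\ \bigsqcap_{D\in S^\rho_X}\sigma(D).
\]
\end{defi}

\begin{lem}\label{lem:build}
The substitution $\sigma=\sigma_{\rho,L}$ solves $\Gamma_\rho$, and
$P\subseteq P_\sigma(a)$ for all $(a,P)\in L$.
\end{lem}

\begin{proof}
Let $(a,P)\in L$ and $E\in P$. If $E$ is a variable, then $\sigma(E)\sub a$ by the
definition of $\sigma$. For the other atoms $E$, this now follows from the
definition of a family. This proves the second claim.

Next we show that $E\sub_\rho F$ implies $\sigma(E)\sub\sigma(F)$. We use
induction on the role depth of $\sigma(F)$, and for each depth we treat
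non-variable atoms $F$ first. For such an $F$, the claim holds by definition if
$E$ is a variable, and by (P1) and induction otherwise. Let $F$ be a variable. A
conjunct $a$ of $\sigma(F)$ that comes from a pair $(a,P)$ subsumes $\sigma(E)$,
since $F\in P$ implies $E\in P$. A conjunct $\sigma(D)$ with $D\in S^\rho_F$
subsumes $\sigma(E)$, since $E\sub_\rho D$.

Finally, let $E_1\sqcap\dots\sqcap E_k\sub^?E$ belong to $\Gamma$. A top-level
atom of $\sigma(E)$ either comes from a pair $(a,P)$ with $E\in P$, or it is
$\sigma(D)$ for a non-variable atom $D$ with $E\sub_\rho D$. By closedness of $P$
or by (P2), respectively, it subsumes some $\sigma(E_i)$.
\end{proof}

\begin{lem}\label{lem:inst}
Let $\theta$ be a unifier, $\rho\subseteq\rho_\theta$ a pattern, $L$ a
$\rho$-family, and $\lambda$ a substitution. Assume that, for all $X\in\Var$,
\begin{enumerate}[\upshape(1)]
\item $\theta(X)\sub\lambda(a)$ for all $(a,P)\in L$ with $X\in P$;
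\item every component of $\theta(X)$ subsumes $\lambda(a)$ for such a pair, or
subsumes $\theta(D)$ for some $D\in S^\rho_X$.
\end{enumerate}
Then $\lambda\sigma_{\rho,L}\equiv\theta$.
\end{lem}

\begin{proof}
By induction along the dependency relation, we may assume that
$\lambda(\sigma_{\rho,L}(D))\equiv\theta(D)$ for all $D\in S^\rho_X$. Since also
$\theta(X)\sub\theta(D)$ for these $D$, (1) gives
$\theta(X)\sub\lambda(\sigma_{\rho,L}(X))$. The converse follows from (2).
\end{proof}

Unions of $\rho$-families are $\rho$-families. For a unifier $\theta$ and a
pattern $\rho\subseteq\rho_\theta$, we will use the $\rho$-families
\begin{align*}
L_\theta&:=\{(a,P_\theta(a))\mid a\mbox{ is an atom occurring in }\theta(X)\mbox{ for some }X\in\Var\},\\
L^d_\theta&:=\{(a,P_\theta(a))\mid a\mbox{ is a ground atom of role depth}<d\},\\
\cZ_\rho&:=\{(Z_P,P)\mid P\mbox{ is $\rho$-free}\},
\end{align*}
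where the $Z_P$ are new variables. The last one imitates the most general unifiers
for idempotent Abelian monoids \cite{BaBu88}.

\begin{defi}
A unifier is \emph{$d$-simple} if it is of the form $\sigma_{\rho,L\cup\cZ_\rho}$,
where $L$ is a $\rho$-family whose atoms are ground and of role depth less than
$d$. It is \emph{simple} if it is $d$-simple for some $d$.
\end{defi}

For each $d\geq0$ there are only finitely many $d$-simple unifiers, and they can
be computed.

\section{A characterization of the four types}\label{sec:types}

In a simple unifier $\sigma$, a component of $\sigma(X)$ is a variable, a ground
atom, or the image of a non-variable atom of $\Gamma$. The next definition
describes the atoms that have to be ground for a unifier to be an instance of such
a substitution.

\begin{defi}
Let $\rho$ be a pattern. A set $P\subseteq\At$ is \emph{$\rho$-rigid for the
variable $X$} if $X\in P$, $P\cap S^\rho_X=\emptyset$, and no $\rho$-free subset
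of $P$ contains $X$. An atom $a$ is \emph{rigid for $X$} in the unifier $\theta$
if $P_\theta(a)$ is $\rho_\theta$-rigid for $X$. If no variable is mentioned, we
mean ``for some $X$.''
\end{defi}

If $P$ is $\rho$-rigid for $X$, then so is every subset of $P$ that contains $X$.
Thus an atom that is rigid for $X$ subsumes a component of $\theta(X)$ that is
rigid for $X$. We call such components the \emph{rigid components} of $\theta(X)$.
A variable is never rigid, since its profile is free.

\begin{lem}\label{lem:simple}
Let $\theta$ be a unifier and $\rho\subseteq\rho_\theta$ a pattern. If all atoms
with a $\rho$-rigid profile under $\theta$ are ground and of role depth less than
$d$, then $\theta$ is an instance of the $d$-simple unifier
$\sigma_{\rho,L^d_\theta\cup\cZ_\rho}$.
\end{lem}

\begin{proof}
Let $\lambda(Z_P)$ be the conjunction of all components $c$ of the terms
$\theta(X)$, $X\in\Var$, that satisfy $P\subseteq P_\theta(c)$. Condition (1) of
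Lemma~\ref{lem:inst} is clear. For (2), let $c$ be a component of $\theta(X)$. If
$P_\theta(c)$ is $\rho$-rigid for $X$, then $(c,P_\theta(c))\in L^d_\theta$.
Otherwise, $\theta(D)\sub c$ for some $D\in S^\rho_X$, or $\lambda(Z_P)\sub c$ for
some $\rho$-free set $P$ containing $X$.
\end{proof}

An atom may be rigid merely because the unifier satisfies a subsumption that the
problem does not ask for. We exclude this as follows.

\begin{defi}
A pattern $\rho$ is \emph{generic} if, for every pattern $\tau\subseteq\rho$, all
$\tau$-free sets are $\rho$-free. A unifier $\theta$ is \emph{generic} if
$\rho_\theta$ is generic.
\end{defi}

All patterns contained in a generic pattern have the same free sets, and are
therefore generic. Since $\sigma\preceq\theta$ implies
$\rho_\sigma\subseteq\rho_\theta$, generalizations of generic unifiers are
generic.

\begin{exa}
The substitution $\theta=\{X\mapsto\exists r.Z,\ Y\mapsto Z\sqcap Z'\}$ solves
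both $\exists r.Y\sub^?X$ and the trivial problem $X\sqcap\exists r.Y\sub^?X$. In
both cases, the only non-reflexive pair in $\rho_\theta$ is $(\exists r.Y,X)$, and
$\exists r.Z$ is rigid for $X$. For the first problem, $\theta$ is generic. For
the second it is not, because $\{X\}$ is free for the identity pattern but not for
$\rho_\theta$.
\end{exa}

\begin{lem}\label{lem:generic}
Every unifier has a generic generalization.
\end{lem}

\begin{proof}
Choose a generalization $\sigma$ for which $\rho_\sigma$ is minimal under
inclusion. Let $\tau\subseteq\rho_\sigma$ be a pattern, and let
$\sigma':=\sigma_{\tau,L_\sigma\cup\cZ_\tau}$. By Lemma~\ref{lem:inst}, mapping
all $Z_P$ to $\top$ turns $\sigma'$ into $\sigma$. Minimality yields
$\rho_{\sigma'}=\rho_\sigma$. Every $\tau$-free set $P$ is the profile of the
variable $Z_P$ under $\sigma'$, and is thus $\rho_\sigma$-free.
\end{proof}

The rigid components of a generic unifier cannot be removed by generalizing it.

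\begin{lem}\label{lem:lift}
Let $\theta$ be a generic unifier, $\sigma$ a unifier with
$\lambda\sigma\equiv\theta$, and $a$ a rigid component of $\theta(X)$. Then
$\sigma(X)$ has a component $b$ with $\lambda(b)\sub a$. Every such $b$ is a rigid
component of $\sigma(X)$ and satisfies $\lambda(b)\equiv a$. In particular,
$\sigma(X)$ has at least as many rigid components as $\theta(X)$.
\end{lem}

\begin{proof}
The existence of $b$ follows from Lemma~\ref{lem:sub}. For every such $b$ we have
$X\in P_\sigma(b)\subseteq P_\theta(a)$. The patterns
$\rho_\sigma\subseteq\rho_\theta$ have the same free sets, and
$S^{\rho_\sigma}_X\subseteq S^{\rho_\theta}_X$. Hence $b$ is rigid for $X$ in
$\sigma$. In particular, $b$ is not a variable, and so $\lambda(b)$ is an atom.
Since $\theta(X)\sub\lambda(b)\sub a$ and $a$ is a component, we obtain
$\lambda(b)\equiv a$.
\end{proof}

The next lemma extends the counting argument of \cite[Theorem~4.1]{BaMo10} from
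one problem to all problems.

\begin{lem}\label{lem:double}
A generic unifier $\theta$ with a non-ground rigid atom is not maximally general.
\end{lem}

\begin{proof}
Some $\theta(X)$ has a non-ground rigid component $a$. Let $\iota_1,\iota_2$
rename the variables in the range of $\theta$ into two disjoint sets of new
variables, and let $\lambda$ undo both renamings. Put
\[
L:=\{(\iota_i(c),P)\mid(c,P)\in L_\theta,\ i=1,2\},\qquad\sigma:=\sigma_{\rho_\theta,L}.
\]
By Lemmas~\ref{lem:build} and~\ref{lem:inst}, $\sigma$ is a unifier with
$\lambda\sigma\equiv\theta$.

For $i=1,2$, choose a component $b_i$ of $\sigma(X)$ with $b_i\sub\iota_i(a)$. By
Lemma~\ref{lem:lift}, $b_i$ is rigid and $\lambda(b_i)\equiv a$. The atom $b_i$ is
not one of the conjuncts $\sigma(D)$ with $D\in S^{\rho_\theta}_X$, since
$\theta(D)\nsub a$. Thus it is of the form $\iota_j(c)$. It contains the variables
of $\iota_i(a)$, and so $j=i$ and $b_1\not\equiv b_2$. Consequently, every rigid
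component of $\theta(X)$ is the $\lambda$-image of a rigid component of
$\sigma(X)$, and $a$ is the image of two. Hence $\sigma(X)$ has more rigid
components than $\theta(X)$. Since $\sigma$ is generic, Lemma~\ref{lem:lift} with
$\sigma$ and $\theta$ exchanged shows that $\theta\not\preceq\sigma$.
\end{proof}

\begin{prop}\label{prop:simple}
Every maximally general unifier is generic, has only ground rigid atoms, and is
both an instance and a generalization of a simple unifier.
\end{prop}

\begin{proof}
Apply Lemmas~\ref{lem:generic}, \ref{lem:double}, and~\ref{lem:simple}, in this
order.
\end{proof}

\begin{thm}\label{thm:char}
Let $\Gamma$ be a solvable flat $\EL$-unification problem.
\begin{enumerate}[\upshape(1)]
\item $\Gamma$ has type zero iff some generic unifier has a non-ground rigid atom.
\item If $\Gamma$ is not of type zero, then it is infinitary iff the role depths
of the rigid atoms of its generic unifiers are unbounded. If these depths are less
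than $d$, then the $d$-simple unifiers form a complete set.
\item $\Gamma$ is unitary iff there is a pattern $\rho$ such that all profiles
under all unifiers are $\rho$-closed and not $\rho$-rigid. In this case,
$\sigma_{\rho,\cZ_\rho}$ is a most general unifier.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Let $\theta$ be a generic unifier with a non-ground rigid atom. By
Lemma~\ref{lem:lift}, every generalization of $\theta$ is again such a unifier. By
Lemma~\ref{lem:double}, none of them is maximally general. Thus $\Gamma$ has type
zero.

Conversely, assume that all rigid atoms of generic unifiers are ground. Let
$\theta$ be a unifier, and let $d$ exceed the role depths of the terms
$\theta(X)$, $X\in\Var$. The same bound then holds for all generalizations of
$\theta$. By Lemmas~\ref{lem:generic} and~\ref{lem:simple},
\begin{equation}\label{eq:below}
\mbox{every generalization of $\theta$ is an instance of a $d$-simple unifier.}
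\end{equation}
Among the finitely many $d$-simple generalizations of $\theta$, take a
$\preceq$-minimal one. By (\ref{eq:below}), it is maximally general. Thus $\Gamma$
is not of type zero.

(2) By (1), all rigid atoms of generic unifiers are ground. If their depths are
less than $d$, then the finite set of $d$-simple unifiers is complete, by
Lemmas~\ref{lem:generic} and~\ref{lem:simple}. Conversely, let $M$ be a finite
complete set. A generic unifier $\theta$ is an instance of some $\sigma\in M$,
which is then generic. By Lemma~\ref{lem:lift}, each rigid component of
$\theta(X)$ is an instance of a ground component of $\sigma(X)$, and is thus
equivalent to it. This bounds the role depths.

(3) If $\rho$ is as stated, then every unifier $\theta$ satisfies
$\rho\subseteq\rho_\theta$, and Lemma~\ref{lem:simple} with $d=0$ gives
$\sigma_{\rho,\cZ_\rho}\preceq\theta$.

Conversely, let $\sigma$ be a most general unifier, $\rho:=\rho_\sigma$, and
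$\gamma:=\sigma_{\rho,\emptyset}$. Induction along the dependency relation gives
$\sigma(E)\sub\gamma(E)$ for all $E\in\At$. Assume that $a$ is rigid for $X$ in
$\sigma$. Then $a$ is ground by Proposition~\ref{prop:simple}. Since $\gamma$ is
an instance of $\sigma$, we have $\gamma(X)\sub a$. Hence
$\sigma(D)\sub\gamma(D)\sub a$ for some $D\in S^\rho_X$, which contradicts
rigidity. Thus $\sigma$ has no rigid atoms.

Now let $\theta\equiv\lambda\sigma$ be any unifier. It solves $\Gamma_\rho$, and
so its profiles are $\rho$-closed. If $X\in P_\theta(a)$, then $\lambda(b)\sub a$
for a component $b$ of $\sigma(X)$, and $X\in P_\sigma(b)\subseteq P_\theta(a)$.
Since $P_\sigma(b)$ is not $\rho$-rigid for $X$, neither is $P_\theta(a)$.
\end{proof}

\section{The decision problem}\label{sec:decide}

The conditions of Theorem~\ref{thm:char} concern the profiles that can occur
together under one unifier. Let $\rho$ be a pattern, and let $P_1,\dots,P_k$
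($k\geq1$) be $\rho$-closed sets. A \emph{realization} of $(\rho;P_1,\dots,P_k)$
consists of a unifier $\theta$ of $\Gamma_\rho$ and atoms $a_1,\dots,a_k$ with
$P_\theta(a_i)=P_i$. Most of this section is devoted to the following result.

\begin{prop}\label{prop:real}
Given $\Gamma$ and $(\rho;P_1,\dots,P_k)$, it is decidable in elementary time
whether there are
\begin{enumerate}[\upshape(a)]
\item realizations;
\item realizations in which $a_1$ is not ground;
\item realizations in which $a_1$ has arbitrarily large role depth.
\end{enumerate}
\end{prop}

We represent realizations by labeled forests. We then bound the size of these
forests in terms of their height, and finally we bound their height.

\subsection{Witnesses}

A \emph{symbol} is a role name of $\Gamma$, a constant of $\Gamma$, or $*$. A
\emph{letter} is a pair $(s,P)$ of a symbol and a $\rho$-closed set such that a
constant $A$ belongs to $P$ iff $s=A$, and $\exists r.Y\in P$ implies $s=r$. Let
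$\Delta$ be the set of letters. The letter $(s',P')$ \emph{may follow} $(s,P)$ if
$s$ is a role name and $Y\in P'$ for all $\exists s.Y\in P$.

By a \emph{forest} we mean a finite forest whose nodes carry letters, where the
letter of a child may follow that of its parent. We write $P(x)$ for the set in
the letter of the node $x$. The depth $\dpt(x)$ and the height $\hgt(x)$ are
counted in edges. Paths always lead downward, and a path \emph{spells} the
sequence of its symbols.

Every node $x$ denotes an atom $[x]$. A node with a constant denotes this
constant, and each node with $*$ denotes a variable of its own. A node with the
role name $r$ denotes $\exists r.C$, where $C$ is the conjunction of the atoms of
its children. The role depth of $[x]$ is $\hgt(x)$ or $\hgt(x)+1$. We call $x$
ground if $[x]$ is ground. The pairs $([x],P(x))$ form a $\rho$-family.

We write $x\to y$, and say that $x$ \emph{maps to} $y$, if $[y]\sub[x]$. By
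Lemma~\ref{lem:sub}, this means that there is a map from the subtree at $x$ to the
subtree at $y$ that sends $x$ to $y$, preserves edges and symbols, and fixes the
nodes with $*$. In particular, a non-ground node maps only to itself.

\begin{defi}
A \emph{core} of a forest is a set of nodes that contains the roots and is closed
under parents. A forest with a core is \emph{good} if $x\to y$ implies
$P(y)\subseteq P(x)$, for all core nodes $x$ and all nodes $y$.

Let $m:=k(n+1)^n$. A \emph{witness} is a good forest with at most $m$ core nodes
and with roots $x_1,\dots,x_k$, where $P(x_i)=P_i$, that admits a set of
\emph{marks} of the following kind. Each mark is a pair $(x,E)$ of a core node $x$
and an atom $E\in\At\setminus P(x)$, and
\begin{enumerate}[(M1)]
\item $(x_i,E)$ is a mark for all $i$ and all $E\in\At\setminus P_i$;
\item if $(x,E)$ is a mark, $x$ has the symbol $r$, and $E\sub_\rho\exists r.Y$,
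then $(x',Y)$ is a mark for some child $x'$ of $x$.
\end{enumerate}
\end{defi}

Note that the existence of marks depends only on the labeled core.

\begin{lem}\label{lem:witness}
Every witness yields a realization with $a_i=[x_i]$. Conversely, every realization
yields a witness in which $[x_1]$ has the same role depth as $a_1$, and is ground
iff $a_1$ is ground.
\end{lem}

\begin{proof}
Given a witness, let $L$ be its family and $\sigma:=\sigma_{\rho,L}$. By
Lemma~\ref{lem:build} and (M1), it is enough to show $\sigma(E)\nsub[x]$ for all
marks $(x,E)$. We use induction on $\hgt(x)$. Assume that $[x]$ subsumes a
top-level atom of $\sigma(E)$. If this atom is $[y]$ with $E\in P(y)$, then
$E\in P(x)$, since the forest is good. If it is a constant $A$ with
$E\sub_\rho A$, then $A\in P(x)$, and again $E\in P(x)$. Both are impossible for a
mark. Otherwise it is $\sigma(\exists r.Y)$ with $E\sub_\rho\exists r.Y$. Then $x$
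has the symbol $r$, and $\sigma(Y)\sub[x']$ for all children $x'$ of $x$. This
contradicts (M2) and the induction hypothesis.

Given a realization, take the syntax trees of the $a_i$, with one node for each
occurrence of an atom. Label each node with the profile of its atom, and replace
variables by $*$. This is a forest in which $x\to y$ implies $P(y)\subseteq P(x)$
for all nodes. If $x$ has the symbol $r$, $E\notin P(x)$, and
$E\sub_\rho\exists r.Y$, then $\exists r.Y\notin P(x)$. Thus $x$ has a child $x'$
with $Y\notin P(x')$. We fix one such child for each pair $x,Y$, and generate
marks by (M1) and (M2). The roots and the marked nodes form the core. Each node
has at most $n$ marked children, and by (P3) marked nodes have depth at most $n$.
Hence the core has at most $m$ nodes.
\end{proof}

\subsection{Bounding the width}

If $x\not\to y$ for nodes with the same role name, then some child of $x$ maps to
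no child of $y$. We would like to keep one such child for every pair of nodes that
we keep, but each new node creates new pairs. The following potential limits this
process, independently of the height of the forest.

Consider a forest with at most $m$ core nodes. Let $\lceil j\rceil$ be the least
height of a core node that is at least $j$. Define $\psi(x):=\hgt(x)$ for roots,
and
\[
\psi(x'):=\min\{\lceil\hgt(x')\rceil,\ \psi(x)-1\}\qquad\mbox{if $x'$ is a child of $x$.}
\]
Then $\hgt(x)\leq\psi(x)$ for all nodes, with equality on the core. Call a pair
$(x,y)$ \emph{critical} if $\psi(x)\leq\psi(y)$. The definition gives:
\begin{itemize}
\item[(C)] If $\hgt(x)\leq\hgt(y)$, and $x$ is a core node or the parents of $x$
and $y$ form a critical pair, then $(x,y)$ is critical.
\end{itemize}

\begin{lem}\label{lem:select}
For every $T\geq m$ there is a set $R$ of nodes of depth at most $T$ that contains
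the core, is closed under parents, has a size bounded by an elementary function of
$m$ and $T$, and satisfies the following for every $x\in R$ that has children and
has depth less than $T$.
\begin{enumerate}[\upshape(R1)]
\item $R$ contains a child $\hat x$ of $x$ of maximal height. It contains a child
of $x$ that does not map to $\hat x$, if there is one, and a non-ground child of
$x$, if there is one.
\item If $y\in R$ has the same symbol as $x$, the pair $(x,y)$ is critical, and
$x\not\to y$, then $R$ contains a child of $x$ that maps to no child of $y$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix a choice of the required children for all $x$ and $y$, and close the core
under these choices. Core nodes have depth less than $m$. A child that is chosen
for $x$, or for a critical pair $(x,y)$, has a smaller potential than the nodes
for which it is chosen. Thus, if $R$ has $N$ nodes of potential greater than $j$,
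then it has at most $m+3N+N^2$ nodes of potential at least $j$. On nodes of depth
at most $T$, each value of $\psi$ is the height of a core node minus a number
between $0$ and $T$. Hence the estimate has to be applied at most $m(T+1)$ times.
\end{proof}

\begin{lem}\label{lem:prune}
If the forest is good and has height at most $T$, then its restriction to $R$ is
good. The nodes of $R$ keep their heights, and the non-ground ones stay
non-ground.
\end{lem}

\begin{proof}
The second claim follows from (R1). For the first, it suffices by (C) to show that
if a critical pair satisfies $x\to y$ in the restriction, then it does so in the
original forest. This is clear if $x$ is a leaf. Otherwise, if it failed, (R2)
would give a child $x'\in R$ of $x$ that maps to no child of $y$ in the original
forest. In the restriction, $x'$ maps to a child $y'$ of $y$. The pair $(x',y')$
is critical by (C), and induction yields a contradiction.
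\end{proof}

\subsection{Bounding the height}

\begin{lem}[Pumping]\label{lem:pump}
From $m$ and $|\Delta|$ one can compute, in elementary time, a number $g\geq m$
with the following property. For every good forest $\cF$ with at most $m$ core
nodes and every $\ell\geq0$, there is a good forest $\cF'$ with the same labeled
core such that
\begin{enumerate}[\upshape(1)]
\item $\cF'$ has height at most $g+\ell$;
\item every root of height greater than $g$ in $\cF$ has height at least $\ell$ in
$\cF'$;
\item every root that is non-ground in $\cF$ is non-ground in $\cF'$.
\end{enumerate}
\end{lem}

The difficulty is that changing the length of a path may create new pairs
$x\to y$. We will distinguish three kinds of core nodes. Those of small height are
left as they are, and a finite automaton protects them. Those whose long paths can
branch far below the core receive a fork of a shape that occurs nowhere else. For
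the remaining ones, the long paths are ultimately periodic, and only the
differences between their lengths matter.

\begin{proof}
Let $T:=m+(m+1)m^2$. Take $R$ from Lemma~\ref{lem:select}, and let $N$ be the
bound on its size. Throughout the proof, $\hgt$, $\to$, and ``critical'' refer to
$\cF$, and we write $\to'$ for the relation in $\cF'$.

\medskip\noindent\emph{Short and tall nodes.}
For $h\geq0$, put
\[
K(h):=|\Delta|\,(m(h+1)+1)+1,\qquad B(h):=T+h+1+K(h).
\]
Let $h_0:=0$ and $h_{i+1}:=B(h_i)$. One of the intervals $(h_i,h_{i+1}]$,
$0\leq i\leq N$, contains the height of no node of $R$. We fix this $h:=h_i$, and
write $K:=K(h)$, $B:=B(h)$, and $G:=B+B^2$. Since $B(h)$ is linear in $h$, these
numbers have elementary bounds. A node is \emph{short} if its height is at most
$h$, and \emph{tall} otherwise. Tall nodes of $R$ have height greater than $B$.

\medskip\noindent\emph{Safe sequences.}
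Consider a finite sequence of letters, each of which may follow its predecessor.
We view it as a path, with positions numbered from $0$. It is \emph{safe} if,
whenever a short ground core node $x$ maps to a position $y$ of this path, we have
$P(y)\subseteq P(x)$. Prefixes of safe sequences are safe, and all paths of $\cF$
are safe since $\cF$ is good.

A short ground core node $x$ can map into a path only if all paths from $x$ spell
prefixes of the word $w_x$ spelled by a longest one. It then maps exactly to the
positions where an occurrence of $w_x$ begins. We have $|w_x|\leq h+1$. As in
string matching \cite{AhCo75}, safety can thus be tested by reading the sequence
backwards and storing two things: the last letter read, and the longest word that
begins at the current position and is a suffix of some $w_x$. Reversing this
automaton, we obtain a nondeterministic automaton with at most $K$ states that
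accepts the safe sequences.

A \emph{continuation through} $x\in R$ is a safe sequence whose first $T+h+1$
letters (all its letters, if there are fewer) are those of a path of $\cF$ that
starts at a root and contains $x$.

For each tall $x\in R$, fix a longest path $\alpha$ from a root through $x$. In an
accepting run on $\alpha$, the states before two positions $p,q$ with
$T+h+1\leq p<q\leq B$ coincide. The \emph{lasso} of $x$ is the infinite sequence
\[
\alpha_0\cdots\alpha_{p-1}\,(\alpha_p\cdots\alpha_{q-1})^\omega .
\]
All its prefixes that reach $x$ are continuations through $x$. It spells an
infinite word of role names, the \emph{lasso word} of $x$. Preperiods and periods
are at most $B$. Hence two suffixes of lasso words are equal if their first $G$
symbols agree.

A tall node $x\in R$ \emph{forks} if some continuation through $x$ spells a word
that is not a prefix of the lasso word of $x$. Equivalently, two continuations
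through $x$ spell words that are incomparable in the prefix order. Thus the parent
of a forking node forks. If $x$ forks, then a continuation of length at most $G$
shows this. Indeed, we can stop after the first deviating symbol, and beyond
position $T+h$ we can cut out the part between two positions that have the same
state of the automaton and the same place in the lasso. Likewise, through every
non-ground root there is a continuation of length at most $G$ that ends with $*$.

\medskip\noindent\emph{The depth $t$.}
For $m\leq j\leq T$, let $Q_j$ be the set of core nodes that have a forking
descendant of depth $j$. These sets decrease with $j$. By the choice of $T$, there
is a $t\geq m$ with $t+m^2\leq T$ and $Q_t=Q_{t+m^2}$. Let
$Q:=Q_t=\{z_1,\dots,z_{|Q|}\}$. This set is closed under parents.

A node is \emph{plain} if it belongs to $R$, has depth at most $t$, and is equal
to or lies below a core node outside $Q$. An \emph{anchor} is a tall plain node of
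depth $t$. Anchors do not fork. Thus all paths of $\cF$ from the root through an
anchor $u$ spell prefixes of its lasso word. The longest ones end at depth
$e(u):=t+\hgt(u)$.

Let $\Lambda:=\ell+G+m^2$. We define new depths $e'(u)$ as follows. Order the
distinct numbers $e(u)$, move the smallest one to $\Lambda+B+1$, and keep the
differences between consecutive numbers, except that differences greater than
$B+1$ are reduced to $B+1$. For all anchors $u,v$ and all integers $j$ with
$|j|\leq B$, we then have
\begin{equation}\label{eq:diff}
e'(u)-e'(v)\leq j\quad\mbox{iff}\quad e(u)-e(v)\leq j.
\end{equation}

\medskip\noindent\emph{The forest $\cF'$.}
When we say that a new path \emph{follows} a sequence, we mean that its node of
depth $j$ carries the letter at position $j$.
\begin{enumerate}[(F1)]
\item Keep $Q$, the plain nodes, and all descendants of short plain nodes.
\item Attach to each anchor $u$ a path that follows its lasso down to depth
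$e'(u)$. This path, together with $u$, is the \emph{ray} of $u$.
\item For each $z_i\in Q$, choose a forking descendant of depth $t+m^2$, with
lasso $\alpha$ and a deviating continuation $\beta$ of length at most $G$. These
sequences agree up to position $t+m^2$. Attach to $z_i$ a new path, the $i$th
\emph{stem}, that follows $\alpha$ down to depth $d_i:=t+im$. Attach two new paths
to the end of the stem. One follows $\beta$ to its end, and the other follows
$\alpha$ down to depth $\ell_i:=\ell+G+(m+1-i)m$.
\item Attach to each tall non-ground root a new path that follows a continuation
through this root of length at most $G$ that ends with $*$.
\end{enumerate}
The core is kept, and the subtrees of short plain nodes are unchanged. All nodes
that are not on rays have depth at most $\Lambda$. Let $g$ be the value of
$G+m^2+(B+1)N$ for $h=h_N$. Then (1) and (3) are clear. If $x$ is a tall plain
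node, then by repeatedly passing from $x$ to $\hat x$ we reach an anchor $u$ with
\begin{equation}\label{eq:anchor}
\hgt(x)=e(u)-\dpt(x).
\end{equation}
Thus every tall root belongs to $Q$ or lies above a ray, which gives (2).

All new paths follow continuations. Hence there is a map $\pi$ from the nodes of
$\cF'$ of depth at most $T+h$ to $\cF$ that preserves edges and letters, and is
the identity on the nodes of (F1). Composing with $\pi$, we obtain:
\begin{itemize}
\item[(S)] If $x$ is a short plain node, $\dpt(y)\leq T$, and $x\to'y$, then
$x\to\pi(y)$.
\end{itemize}
It remains to show that $\cF'$ is good. Let $x$ be a core node with $x\to'y$. We
must prove $P(y)\subseteq P(x)$.

\medskip\noindent\emph{Case 1: $x$ is short.}
Then $x$ is plain. If $x$ is not ground, then $y=x$. If $\dpt(y)\leq T$, then the
claim follows from (S), since $\cF$ is good. If $y$ lies below a short plain node,
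then $x\to y$. In the remaining case, the subtree at $y$ is a single path, whose
letters form a suffix of a safe sequence. The claim then holds by the definition
of safety.

\medskip\noindent\emph{Case 2: $x=z_i\in Q$.}
We show that $y=x$. The map from $x$ to $y$ shifts depths by
$\delta:=\dpt(y)-\dpt(x)>-m$. It sends the end of the $i$th stem to a node $v$ of
depth $d_i+\delta>t$. A path with $\ell_i-d_i>h$ edges starts at $v$, and so do
two paths that spell incomparable words. At depths greater than $t$, only nodes on
stems have both properties. Let $v$ lie on the $j$th stem. Then
$d_i+\delta\leq d_j$, which implies $i\leq j$, and $\ell_i+\delta\leq\ell_j$,
which implies $j\leq i$. Thus $i=j$.

Let $c$ be the depth at which the symbols of the two paths below this stem first
differ. The symbols of their images first differ at depth $c+\delta$. But any two
paths from $v$ that spell incomparable words first differ at depth $c$. Hence
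$\delta=0$. So $x$ and $y$ are ancestors of $v$ of the same depth, and $y=x$.

\medskip\noindent\emph{Case 3: $x$ is tall and plain.}
For the sake of an induction, we allow $x$ to be any tall plain node with
$x\to'y$. Take an anchor $u$ as in (\ref{eq:anchor}). The end of its ray is mapped
to a node of depth at least $e'(u)-t>\Lambda$, and thus to the ray of an anchor
$v$. Hence $y$ is an ancestor of $v$ or lies on this ray. Let $p<q$ be the
positions that define the lasso of $v$. If $\dpt(y)\geq q$, we move $y$ up the ray
by a multiple of $q-p$, to a depth in $[p,q)$. This preserves the letter of $y$
and the relation $x\to'y$. Thus we may assume $\dpt(y)<q\leq B$.

Let $y^\circ$ be the node of depth $\dpt(y)$ on the path of $\cF$ from which the
lasso of $v$ was made. It has the same letter as $y$, and $y^\circ=y$ if
$\dpt(y)\leq t$. We have $e'(u)-e'(v)\leq\dpt(x)-\dpt(y)$. By (\ref{eq:diff}) and
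(\ref{eq:anchor}), this yields
\begin{equation}\label{eq:height}
\hgt(x)\leq e(v)-\dpt(y)\leq\hgt(y^\circ).
\end{equation}
We claim that $x\to y^\circ$ if $\dpt(y)\geq t$, and also if $\dpt(y)<t$ and
$(x,y)$ is critical. For a core node $x$, one of these conditions holds by
(\ref{eq:height}) and (C), and then $P(y)=P(y^\circ)\subseteq P(x)$, as required.
We prove the claim by induction on $t-\dpt(x)$.

\emph{First, assume that $\dpt(x)=t$ or $\dpt(y)\geq t$.} Then the subtree of
$\cF'$ at $x$ or the one at $y$ is a single path. Hence all paths from $x$ in
$\cF'$ spell prefixes of $w$, the suffix of the lasso word of $v$ that begins at
position $\dpt(y)$. We use the following fact.
\begin{quote}
If $z$ is plain, $w'$ is a suffix of a lasso word, and all paths from $z$ in
$\cF'$ spell prefixes of $w'$, then so do all paths from $z$ in $\cF$.
\end{quote}
This is trivial if $z$ is short. If $z$ is an anchor, then its ray has more than
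$G$ nodes. So $w'$ is the lasso word of $z$ from position $t$ on, and the fact
holds because $z$ does not fork. Otherwise, the children of $z$ in $R$ are plain.
By induction from the bottom up, all paths of $\cF$ from these children spell
prefixes of $w'$ without its first symbol. Thus these children map to $\hat z$,
which has maximal height. By (R1), all children of $z$ then map to $\hat z$, and
the fact follows.

Consequently, all paths from $x$ in $\cF$ spell prefixes of $w$. From $y^\circ$
there is a path with $e(v)-\dpt(y)$ edges that spells a prefix of $w$. By
(\ref{eq:height}), we obtain $x\to y^\circ$.

\emph{Second, assume that $\dpt(x)<t$, $\dpt(y)<t$, and $(x,y)$ is critical.} Then
$y\in R$, and $x$ and $y$ have the same symbol. Suppose that $x\not\to y$. By
(R2), $x$ has a plain child $x'$ that maps to no child of $y$ in $\cF$. However,
$x'\to'y'$ for a child $y'$ of $y$ in $\cF'$. If $x'$ is short, then (S) gives
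$x'\to\pi(y')$, and $\pi(y')$ is a child of $y$. If $x'$ is tall, then the
argument leading to (\ref{eq:height}) applies to $x'$ and $y'$. It shows that $y'$
is an anchor or an ancestor of one, and that $\hgt(x')\leq\hgt(y')$. Then
$(x',y')$ is critical by (C), and $x'\to y'$ by induction. In both cases we have a
contradiction. This proves the claim and the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:real}]
By Lemma~\ref{lem:witness}, we may consider witnesses instead of realizations.
Lemmas~\ref{lem:prune} and~\ref{lem:pump} preserve the labeled core, and so they
turn witnesses into witnesses. For (a) and (b), Lemma~\ref{lem:pump} with $\ell=0$
shows that witnesses of height at most $g$ suffice. By the same lemma, (c) holds
iff there is a witness with $\hgt(x_1)>g$. Taking $\ell=g+1$, we see that there is
then one of height at most $2g+1$. Lemma~\ref{lem:prune} with $T=2g+1$ reduces
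these witnesses to elementary size. Hence we can enumerate and test all
candidates.
\end{proof}

\subsection{Computing the type}

\begin{thm}\label{thm:main}
The unification type of a solvable $\EL$-unification problem is computable in
elementary time.
\end{thm}

\begin{proof}
We flatten the problem. Whether a relation on $\At$ is a pattern, whether it is
generic, and which sets are rigid for it can be determined by exhaustive search.

A unifier $\theta$ of $\Gamma_\rho$ satisfies $\rho_\theta=\rho$ iff, for each
$(E,F)\in\At^2\setminus\rho$, some profile under $\theta$ contains $F$ but not
$E$. We therefore consider all tuples $(\rho;P_1,\dots,P_k)$ with $k=n^2+1$ in
which $\rho$ is a generic pattern, the $P_i$ are $\rho$-closed, $P_1$ is
$\rho$-rigid, and each such pair $(E,F)$ is separated in this way by some $P_i$.
The pairs $\theta,a_1$ that occur in realizations of these tuples are exactly the
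generic unifiers with their rigid atoms. By Theorem~\ref{thm:char}, $\Gamma$ has
type zero iff (b) of Proposition~\ref{prop:real} holds for one of the tuples.
Otherwise, it is infinitary iff (c) holds for one of them.

In the remaining case, $\Gamma$ is unitary or finitary. A set $P$ is a profile
under some unifier iff it is $\tau$-closed and $(\tau;P)$ has a realization, for
some pattern $\tau$. Thus we can compute all these sets by (a), and then test
condition (3) of Theorem~\ref{thm:char}. Altogether, Proposition~\ref{prop:real}
is applied exponentially often.
\end{proof}

\begin{cor}\label{cor:enum}
If an $\EL$-unification problem has a minimal complete set of unifiers, then such
a set can be effectively enumerated. If it is finite, then it can be computed.
\end{cor}

\begin{proof}
The relation $\sigma\preceq\theta$ is decidable, since it is a unification problem
in which the variables in the range of $\theta$ are treated as constants. By
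Proposition~\ref{prop:simple}, we need only list the maximally general simple
unifiers, omitting instances of those already listed. By (\ref{eq:below}), a
unifier whose terms have role depth less than $d$ is maximally general iff no
$d$-simple unifier is strictly more general, and this can be tested.

Assume that the set is finite, and take $g$ for $k=n^2+1$. By
Lemmas~\ref{lem:witness} and~\ref{lem:pump}, a rigid atom of a generic unifier
cannot have role depth greater than $g+1$, since these depths would otherwise be
unbounded. By Theorem~\ref{thm:char}, we can stop after the $(g+2)$-simple
unifiers.
\end{proof}

\section{A lower bound}\label{sec:lower}

Solvability of an $\EL$-unification problem can be decided in NP \cite{BaMo10}.
Since $\mathrm{NP}\neq\mathrm{NExpTime}$, the next theorem shows that this is
impossible for the question of whether the problem has type zero.

\begin{thm}\label{thm:hard}
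Fix one of the types finitary, infinitary, and zero. It is NExpTime-hard to decide
whether an $\EL$-unification problem has this type. This holds even for solvable
problems with two role names and no constants that are known to be either unitary
or of this type.
\end{thm}

We reduce from the following problem. The input is a propositional formula
$\varphi(c,p,z,b)$ in conjunctive normal form, where $c$ and $p$ are tuples of
$n\geq1$ variables, $z$ is a tuple of $s$ variables, and $b$ is one variable. A
\emph{solution} is a function $f:\{0,1\}^n\to\{0,1\}$ such that for every $c$
there are $p,z$ for which $\varphi(c,p,z,f(p))$ is true. The existence of a
solution is NExpTime-hard, because satisfiability of 3-CNF formulas described by
circuits is NExpTime-complete \cite[Section~20.1]{Papa94}. Indeed, let
$\exists z\,\varphi$ say that clause number $c$ contains the literal that is true
when variable number $p$ has value $b$. The tuple $z$ holds the position of the
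literal and the values of the gates.

We use role names $r_0,r_1$, and read role paths as words over $\{0,1\}$. For such
a word $w$, we write $\exists w.C$ for the corresponding nested restriction. Let
\[
\pair{C}{D}:=\exists r_0.C\sqcap\exists r_1.D,\qquad\Diamond C:=\pair{C}{C}.
\]
Then $\pair{C}{D}\sub\pair{C'}{D'}$ iff $C\sub C'$ and $D\sub D'$.

Let $\ell:=4n+s+1$. Let $\Phi$ be a set of clauses over the positions of a word of
length $\ell$, saying that the word has the form
$0c_1\cdots0c_n\,p\,z\,b\,p'$, where $\varphi(c,p,z,b)$ holds and $p'=p$. It
consists of the clauses of $\varphi$, $n$ unit clauses, and $2n$ binary clauses.
For $\kappa\in\Phi$, let $H_\kappa$ be the term whose syntax tree is the prefix
tree of the words of length $\ell$ that satisfy $\kappa$. It has $O(\ell)$
distinct subterms. We have $H_\kappa\sub C$ iff $C$ contains no concept names and
each of its role paths is a prefix of such a word. With variables $V_0,V_1,X,Y$,
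define $U:=\Diamond^\ell\top$ and
\[
N_n:=\Diamond^{n+s}\pair{V_1}{V_0},\qquad
N_{i-1}:=\exists r_0.\pair{N_i}{U}\sqcap\exists r_0.\pair{U}{N_i}\quad(1\leq i\leq n).
\]
The problem $\Gamma_\varphi$ consists of
\[
H_\kappa\sub^?X\ \ (\kappa\in\Phi),\qquad
\Diamond^{3n+s}\pair{V_0}{V_1}\sub^?X,\qquad
U\sub^?V_0,\qquad U\sub^?V_1,\qquad Y\equiv^?N_0.
\]
Repeated subterms are named by new variables with defining equations, so that
$\Gamma_\varphi$ has polynomial size. It has only finitely many unifiers, and all
of them are ground.

\begin{lem}\label{lem:hard}
The formula $\varphi$ has a solution iff $\Gamma_\varphi$ has a unifier $\gamma$
with $\gamma(Y)\nsub\gamma(X)$.
\end{lem}

\begin{proof}
Let $f$ be a solution, and let $\gamma(V_b)$ be the conjunction of the atoms
$\exists p.\top$ with $f(p)=b$. For each $c\in\{0,1\}^n$, choose $p,z$ with
$\varphi(c,p,z,f(p))$, and put $C_c:=\exists(p\,z\,f(p)\,p).\top$. For shorter
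words $u$, put $C_u:=\exists r_0.\pair{C_{u0}}{C_{u1}}$. Setting
$\gamma(X):=C_\varepsilon$ determines a unifier. We have $\gamma(N_n)\nsub C_c$,
since $\gamma(V_{1-f(p)})\nsub\exists p.\top$. By downward induction on $|u|$, we
obtain $\gamma(N_{|u|})\nsub C_u$ for all $u$. Thus $\gamma(Y)\nsub\gamma(X)$.

Conversely, let $\gamma$ be a unifier with $\gamma(N_0)\nsub\gamma(X)$. Assume
that the path $0c_1\cdots0c_{i-1}$ leads in $\gamma(X)$ to a subterm $C$ with
$\gamma(N_{i-1})\nsub C$. Then $C$ has a top-level atom $\exists r_0.D$ such that
$D$ subsumes neither $\pair{\gamma(N_i)}{U}$ nor $\pair{U}{\gamma(N_i)}$. All
subterms of $\gamma(X)$ subsume $U$. Hence, for both values of $c_i$, the term $D$
has a top-level atom $\exists r_{c_i}.C'$ with $\gamma(N_i)\nsub C'$.

By induction and the definition of $N_n$, for every $c$ there is thus a path
$0c_1\cdots0c_n\,p\,z\,b$ to a subterm $D_c$ with $\gamma(V_{1-b})\nsub D_c$. The
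subsumptions of $\Gamma_\varphi$ imply that $\varphi(c,p,z,b)$ holds, that
$\gamma(V_b)\sub D_c$, and that $D_c\equiv\exists w.\top$ for a prefix $w$ of $p$.
Suppose that $c$ and $c'$ yield the same $p$, but different bits $b$ and $1-b$.
Then $D_c$ and $D_{c'}$ are comparable, say $D_c\sub D_{c'}$. This gives
$\gamma(V_b)\sub D_{c'}$, which contradicts the choice of $D_{c'}$. Thus the
chosen pairs $(p,b)$ define a partial function, and every total extension of it is
a solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $Z,W$ be new variables. Depending on the type, let $\Theta$ consist of
$\exists r_0.\top\sub^?Z$, of $\exists r_0.Z\sub^?Z$, or of
$\exists r_0.W\sub^?Z$ (see Example~\ref{exa:types}). Using
$\pair{\cdot}{\cdot}$, we combine $\Gamma_\varphi\cup\Theta$ into one subsumption
$C\sub^?C'$. Let $\Gamma$ consist of
\[
\exists r_0.\pair{C}{X}\sqcap\exists r_0.\pair{C'}{Y}\ \sub^?\ \exists r_0.\pair{C'}{X}.
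\]
By Lemma~\ref{lem:sub}, a substitution solves $\Gamma$ iff it solves
$\Gamma_\varphi\cup\Theta$ or $Y\sub^?X$.

The unifiers that solve $Y\sub^?X$ are the instances of $\{Y\mapsto X\sqcap Y\}$.
Each of the others consists of a ground unifier $\gamma$ of $\Gamma_\varphi$ with
$\gamma(Y)\nsub\gamma(X)$, together with an arbitrary unifier of $\Theta$.
Instantiation leaves $\gamma$ unchanged. Hence the preordered set of unifiers of
$\Gamma$ is a disjoint union of mutually incomparable parts: one part with a least
element, and one copy of the unifiers of $\Theta$ for each of the finitely many
such $\gamma$. By Lemma~\ref{lem:hard}, $\Gamma$ has the type of $\Theta$ if
$\varphi$ has a solution, and is unitary otherwise.
\end{proof}

\begin{cor}
For $\EL$-unification problems, the existence of a most general unifier, of a
finite complete set of unifiers, and of a minimal complete set of unifiers are
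each decidable and, with two role names, coNExpTime-hard.
\end{cor}

\section{Unification types in semilattices with monotone operators}\label{sec:slmo}

The theory $\mathit{SLmO}$ has an associative, commutative, and idempotent
operation $\wedge$ with unit $1$, and finitely many unary operators $f_i$ that
satisfy $f_i(x\wedge y)\wedge f_i(y)=f_i(x\wedge y)$. If $\wedge$, $1$, and $f_i$
are read as $\sqcap$, $\top$, and $\exists r_i$, then equality modulo
$\mathit{SLmO}$ becomes equivalence of concept terms \cite{SoSt08,BaMo10}. By
Lemma~\ref{lem:sig}, the type of a problem does not depend on which further
operators and free constants are available. Theorems~\ref{thm:main}
and~\ref{thm:hard} therefore have the following consequence.

\begin{cor}
The type of a solvable $\mathit{SLmO}$-unification problem, with or without free
constants, is computable in elementary time. With at least two operators, deciding
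whether it is zero is NExpTime-hard, even without free constants.
\end{cor}

\section{Conclusion}

We have shown that the unification type of an individual $\EL$-unification problem
is computable. The phenomenon found by Baader and Morawska, a non-ground atom that
can be split into ever more copies, turns out to be the only cause of type zero.
For a problem in flat form, the maximally general unifiers are determined by a
pattern and a family of ground atoms, so infinite minimal complete sets can only
arise from their ground parts.

We have not determined the exact complexity. Our upper bound is a tower of
exponentials of fixed height, whereas the lower bound is NExpTime. The lower bound
also uses two role names, and we do not know whether it holds for one. Another
question that we leave open is whether types remain computable in the presence of
general TBoxes, where the characterization of subsumption in Lemma~\ref{lem:sub}
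is no longer valid.

\end{document}
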